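# The optimal convergence ball for nonlinear equations in the maximum norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an equation $F(x)=0$ on a real space $C(K)$, a class that includes $\mathbb R^d$ with the maximum norm. We assume a center-Lipschitz condition with known constant $l_0$ at a simple solution $x^*$, and a known bound $\|x_0-x^*\|\le r$. The standard convergence radii of Newton's method and of the two-step Newton methods are at most $2/(3l_0)$. We prove that the exact limit over all methods is $1/l_0$.

If $l_0r<1$, then one derivative and a number of function values depending only on $l_0r$ suffice to reach the region of quadratic convergence. In $\mathbb R^d$, $O(d\ln(2d)/(1-l_0r)^2)$ values suffice, and a thresholded Newton method also converges. If $l_0r>1$, then every algorithm, even a randomized one, needs on the order of $2^d$ evaluations in the worst case merely to improve on $x_0$. When a linear operator with relative error less than one with respect to $F'(x^*)$ is also given, every radius below the uniqueness radius $2/l_0$ is attained.

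**AMS Subject Classification.** 65J15, 65H10, 65Y20, 47J25.

**Key Words.** Two-step Newton method, frozen derivative, center-Lipschitz condition, convergence ball, maximum norm, complexity.

## 1 Introduction

This paper asks how far from a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

an iterative method can start and still be guaranteed to find it. The operator $F$ maps an open convex subset $\mathcal D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. Unless stated otherwise, $F$ is Fréchet differentiable and $F'(x^*)$ is invertible. We write $\bar U(x,r)$ for the closed ball with center $x$ and radius $r$.

The usual methods are Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n) \tag{1.2}$$

and its two-step versions, with a fresh or a frozen derivative:

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(y_n)^{-1}F(y_n), \tag{1.3}$$

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n). \tag{1.4}$$

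Their local analysis rests on the Lipschitz and center-Lipschitz conditions

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le l\|x-y\|\qquad(x,y\in\mathcal D), \tag{1.5}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le l_0\|x-x^*\|\qquad(x\in\mathcal D), \tag{1.6}$$

where $0<l_0\le l$. Rheinboldt [15] and Traub and Woźniakowski [18] found the radius $2/(3l)$ for (1.2). Magreñán and Argyros [12] obtained

$$\frac{2}{2l_0+l}\ \text{ for (1.3)},\qquad \frac{2}{2l_0+5l}\ \text{ for (1.4)}. \tag{1.7}$$

All three radii are at most $2/(3l_0)$. Other methods and more general majorants are treated in [1, 8, 17, 20], and [19] studies larger balls for analytic operators. Condition (1.6) makes $F'(x)$ invertible within distance $1/l_0$ of $x^*$, and it makes the solution unique within distance $2/l_0$ [20].

The stated motivation of [12] is to make the convergence domain as large as the given conditions and constants permit. We settle the local form of this problem, over all methods, for the maximum norm, which is the norm of every example in [12].

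From now on $\mathcal X=C(K)$ is the space of **real** continuous functions on a compact Hausdorff space $K$. This covers $C[0,1]$, $L^\infty$ and $(\mathbb R^d,\|\cdot\|_\infty)$. A method is given $x_0$, $l_0$ and a number $r>0$ such that

$$\|x_0-x^*\|\le r,\qquad \bar U(x^*,r)\subseteq\mathcal D. \tag{1.8}$$

Condition (1.5) is not needed. Under (1.6) and (1.8) we prove the following.

**(I) A thresholded Newton method.** Let $\mathcal X=\mathbb R^d$ and $l_0r<1$. With the last formula read coordinatewise, set

$$\begin{aligned}s_n&=F'(x_n)^{-1}F(x_n),\qquad a_n=l_0\min\{r,4\|s_n\|\},\\ x_{n+1}&=x_n-\operatorname{sign}(s_n)\,\big(|s_n|-a_n\|s_n\|\big)_+ .\end{aligned} \tag{1.9}$$

Then $x_n\to x^*$, eventually quadratically (Theorem 3.1). A step uses the same evaluations as a step of (1.2).

**(II) Bounded cost below $1/l_0$.** Let $\alpha=1-l_0r>0$. In every space $C(K)$, the derivative $F'(x_0)$ and $2^{O(1/\alpha^2)}$ values of $F$ yield a point from which (1.3) converges with order four. In $\mathbb R^d$ it is enough to use

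$$O\big(\min\{\alpha^{-2}d\ln(2d),\ d^2\ln(2/\alpha)\}\big)$$

values (Theorem 4.4). All evaluations take place in $\bar U(x^*,r)$.

**(III) Exponential cost above $1/l_0$.** Let $l_0r>1$. Every algorithm on $\mathbb R^d$ needs on the order of $2^d$ evaluations in the worst case, even if $F$ is smooth and has only one zero. In $C[0,1]$ no finite number of evaluations suffices for all equations (Theorem 5.1).

The ratios of $1/l_0$ to the radii (1.7) are $1+l/(2l_0)$ and $1+5l/(2l_0)$. The full gain cannot come from a better analysis of the classical methods, or from damping them. In Example 1 they all miss $x^*$ from distance $0.828\ldots/l_0$, although $d=2$ and $l=l_0$.

Statement (II) follows from a result on frozen derivatives that needs neither differentiability nor continuity. Let $A,B\in L(\mathcal X,\mathcal Y)$ be invertible, with $B$ known and $A$ unknown, and suppose that

$$\|A^{-1}B-I\|\le a,\qquad \|A^{-1}F(x)-(x-x^*)\|\le b\|x-x^*\|\quad\text{on }\bar U(x^*,r). \tag{1.10}$$

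The frozen step $x-B^{-1}F(x)$ can multiply the error by $(a+b)/(1-a)$, so it requires $2a+b<1$. We show that in $C(K)$ the two errors need not be added: the solution can be computed whenever

$$a<1\quad\text{and}\quad b<1. \tag{1.11}$$

Given such a $B$, this reaches every radius below $2/l_0$.

The proofs start from a sign rule. Wherever the computable function $B^{-1}F(x)$ is nearly largest in modulus, it has the sign of the unknown function $A^{-1}F(x)$. We move $x$ only where such a sign is known.

Several ingredients are borrowed. For matrices, the sign rule is the familiar non-reversal of signs [9]. The proof of (I) adapts the argument for chaotic relaxation [2, 6]. The finite-dimensional method in (II) uses Blackwell's approachability idea [3] and Rohn's sign-accord equations [16], and it couples one learner per action through a fixed point, as Blum and Mansour do [4]. The recursion that removes the dimension at an exponential price resembles those of [7, 14] for swap regret. Exponential lower bounds for general fixed point problems go back to [11].

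Section 2 contains a majorizing sequence and auxiliary lemmas. Sections 3 and 4 give the convergence analysis of (1.9) and of the frozen-derivative methods. Section 5 proves optimality, and Section 6 gives examples.

## 2 Majorizing sequence and auxiliary lemmas

For $a,b\in[0,1)$ put

$$\alpha=1-a,\qquad \beta=1-b,\qquad M_0=\frac2\alpha,\qquad \kappa=\Big\lceil\frac{1+b}{\beta}\Big\rceil. \tag{2.1}$$

The following sequence will majorize residuals.

**Lemma 2.1** *The sequence defined by*

$$M_{j+1}=M_j-\frac{\alpha^2M_j^2}{24\kappa} \tag{2.2}$$

*is positive and decreasing. Moreover, $M_J\le\beta/4$ for $J=\lceil 96\kappa/(\alpha^2\beta)\rceil$.*

**Proof.** Put $c=\alpha^2/(24\kappa)$. Since $cM_0<1$, induction gives $0<M_{j+1}<M_j$. Also
$$\frac1{M_{j+1}}=\frac1{M_j(1-cM_j)}\ge \frac1{M_j}+c.$$
Hence $M_J\le 1/(cJ)\le\beta/4$. ∎

The next two lemmas are used only in $\mathbb R^d$. There $\|\cdot\|$ is the maximum norm, $\langle\cdot,\cdot\rangle$ is the usual scalar product, and $\mathcal B=\{q:\|q\|_1\le1\}$. Put

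$$m=\Big\lceil\min\Big\{\frac{512\ln(2d)}{\alpha^2\beta^2},\ 3d\ln\frac{32}{\alpha\beta}\Big\}\Big\rceil. \tag{2.3}$$

The first lemma records standard properties of exponential weights [5] and of cutting planes [13]. We include the proof.

**Lemma 2.2** *There is a rule $\pi$, assigning a point of $\mathcal B$ to each finite list of vectors, with the following property. Let $\|v_k\|\le M_0$ and $\pi_k=\pi(v_1,\dots,v_{k-1})$ for $k=1,\dots,m$. Then there are weights $\omega_k\ge0$ with sum one such that*

$$\Big\|\sum_k\omega_kv_k\Big\|\le\sum_k\omega_k\langle\pi_k,v_k\rangle+\frac\beta8. \tag{2.4}$$

**Proof.** *Case 1: $m\ge512\ln(2d)/(\alpha\beta)^2$.* Let $\Phi(z)=\ln\sum_i2\cosh z_i$. Then $\Phi(z)\ge\|z\|$, $\Phi(0)=\ln(2d)$ and $\nabla\Phi(z)\in\mathcal B$. Moreover, $\Phi''(z)(v,v)$ is the variance of a random variable with values in $\{\pm v_i\}$, so it is at most $\|v\|^2$.

Put $\gamma=M_0^{-1}\sqrt{2\ln(2d)/m}$ and $\pi_k=\nabla\Phi(\gamma(v_1+\dots+v_{k-1}))$. Summing Taylor's inequality over $k$ gives
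$$\gamma\Big\|\sum_kv_k\Big\|\le\ln(2d)+\gamma\sum_k\langle\pi_k,v_k\rangle+\tfrac12m\gamma^2M_0^2 .$$
Since $M_0\sqrt{2\ln(2d)/m}\le\beta/8$, this is (2.4) with $\omega_k=1/m$.

*Case 2: $m\ge3d\ln(1/\theta)$, where $\theta=\alpha\beta/32$.* Put $\mathcal B_0=\mathcal B$, let $\pi_k$ be the centroid of $\mathcal B_{k-1}$, and set
$$\mathcal B_k=\{q\in\mathcal B_{k-1}:\langle q-\pi_k,v_k\rangle\ge0\}.$$
If some $v_k$ is zero, give it weight one. Otherwise we use Grünbaum's theorem [10]: a hyperplane through the centroid of a convex body leaves at least the fraction $1/e$ of its volume on each side. Thus
$$\operatorname{vol}\mathcal B_m\le(1-1/e)^m\operatorname{vol}\mathcal B<\theta^d\operatorname{vol}\mathcal B .$$

Suppose that (2.4) fails for all weights. The minimax theorem then gives $q\in\mathcal B$ with $\langle q-\pi_k,v_k\rangle>\beta/8=2\theta M_0$ for every $k$. It follows that $(1-\theta)q+\theta\mathcal B\subseteq\mathcal B_m$, which contradicts the volume bound. ∎

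Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$ be the set of signed coordinate vectors.

**Lemma 2.3** *Let $q\in\mathcal B$, and let $\mu_p\in\mathcal B$ for $p\in\mathcal E$. With $O(d^2\alpha^{-1}\ln(16/(\alpha\beta)))$ operations one can find numbers $\lambda_p\ge0$ such that $\lambda_p\lambda_{-p}=0$ and*

$$\Big\|q-\sum_{p\in\mathcal E}\lambda_p(p-a\mu_p)\Big\|_1\le\frac{\beta}{8M_0}. \tag{2.5}$$

**Proof.** Define $\Gamma(z)=q+a\sum_p\langle p,z\rangle_+\mu_p$. Since $\sum_p|\langle p,z\rangle_+-\langle p,z'\rangle_+|=\|z-z'\|_1$, the map $\Gamma$ is $a$-Lipschitz for $\|\cdot\|_1$. Therefore $z=\Gamma^k(0)$ satisfies $\|\Gamma(z)-z\|_1\le a^k$.

Take $k=\lceil\alpha^{-1}\ln(16/(\alpha\beta))\rceil$ and $\lambda_p=\langle p,z\rangle_+$. Then $\sum_p\lambda_pp=z$, so the vector in (2.5) is $\Gamma(z)-z$. ∎

Finally, we collect the standard consequences of (1.6). Put
$$N(x)=x-x^*-F'(x^*)^{-1}F(x).$$

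**Lemma 2.4** *Suppose that (1.6) holds and $x\in\mathcal D$. Then*

$$\|N'(x)\|\le l_0\|x-x^*\|,\qquad \|N(x)\|\le\tfrac12l_0\|x-x^*\|^2. \tag{2.6}$$

*If $l_0\|x-x^*\|<1$, then $F'(x)$ is invertible. If $l_0\|x-x^*\|\le1/3$, then*

$$\|x-F'(x)^{-1}F(x)-x^*\|\le\tfrac94\,l_0\|x-x^*\|^2. \tag{2.7}$$

**Proof.** The first bound is (1.6), and the second follows from the mean value inequality. Since $F'(x^*)^{-1}F'(x)=I-N'(x)$, the Banach lemma gives invertibility. The vector on the left of (2.7) equals $(I-N'(x))^{-1}\big(N(x)-N'(x)(x-x^*)\big)$, so (2.6) implies (2.7). ∎

## 3 Convergence of the thresholded Newton method (1.9)

**Theorem 3.1** *Let $\mathcal X=\mathbb R^d$ with the maximum norm. Suppose that (1.6) and (1.8) hold and $l_0r<1$. Then the sequence (1.9) is well defined, $\|x_n-x^*\|$ is nonincreasing, and $x_n\to x^*$. Once $l_0\|x_n-x^*\|\le1/3$, we have*
$$\|x_{n+1}-x^*\|\le15\,l_0\|x_n-x^*\|^2 .$$

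**Proof.** Put $a=l_0r$ and $z_n=x_n-x^*$, and suppose that $\|z_n\|\le r$. Then $s_n$ exists, and
$$g_n:=F'(x^*)^{-1}F(x_n)=z_n-N(x_n)=(I-N'(x_n))s_n .$$
By (2.6), $\frac12\|z_n\|\le\|g_n\|\le2\|s_n\|$. Hence

$$\|z_n\|\le4\|s_n\|,\qquad l_0\|z_n\|\le a_n,\qquad \|g_n-s_n\|\le a_n\|s_n\|. \tag{3.1}$$

Consider the interval with center $s_{n,i}$ and radius $a_n\|s_n\|$. It contains $g_{n,i}$, and its point nearest to zero is the $i$-th coordinate of $x_n-x_{n+1}$. This coordinate therefore equals $\theta_{n,i}g_{n,i}$ for some $\theta_{n,i}\in[0,1]$. That is,

$$z_{n+1,i}=(1-\theta_{n,i})z_{n,i}+\theta_{n,i}N_i(x_n). \tag{3.2}$$

By (2.6), $\|z_{n+1}\|\le\|z_n\|$. Induction shows that the whole sequence is defined and stays in $\bar U(x^*,r)$.

Let $o_i=\limsup_n z_{n,i}-\liminf_n z_{n,i}$ and $o=\max_io_i$. The map $N$ is $a$-Lipschitz on the ball and $d$ is finite, so
$$\limsup_nN_i(x_n)-\liminf_nN_i(x_n)\le a\,o .$$
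If $\sum_n\theta_{n,i}<\infty$, then (3.2) gives $o_i=0$. Otherwise $\prod_{n\ge n_0}(1-\theta_{n,i})=0$ for every $n_0$. In that case, iterating (3.2) shows that every limit point of $z_{n,i}$ lies between $\liminf_n N_i(x_n)$ and $\limsup_n N_i(x_n)$, so $o_i\le a\,o$.

Thus $o\le a\,o$, whence $o=0$ and $\{x_n\}$ converges. Now $(1-a)\|s_n\|\le\|x_{n+1}-x_n\|\to0$, and (3.1) gives $x_n\to x^*$.

If $l_0\|z_n\|\le1/3$, then (2.7) gives $\|s_n\|\le\frac74\|z_n\|$. Consequently,
$$\|z_{n+1}\|\le\|z_n-s_n\|+4l_0\|s_n\|^2\le\big(\tfrac94+\tfrac{49}4\big)l_0\|z_n\|^2 .\qquad∎$$

**Remark 3.2** This proof does not bound the number of steps before the quadratic phase, and it uses $d<\infty$. The methods of the next section remove both limitations.

## 4 Convergence of the frozen-derivative methods

Through Theorem 4.3, $F$ is any map satisfying (1.8), (1.10) and (1.11). The method knows $x_0$, $r$, $a$, $b$ and $B$. Its task is to find a point $u$ with

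$$\|u-x^*\|\le\frac{1+b}{2}\,r. \tag{4.1}$$

We call this a *stage*. The hypotheses then hold again with $u$ and $(1+b)r/2$ in place of $x_0$ and $r$, so repeated stages converge to $x^*$.

After replacing $F(x)$ by $F(rx)/r$, we may assume in the proofs that $r=1$. Put $f=B^{-1}F$ and $P=A^{-1}B$. A *sample* is a convex combination $(u,v)$ of finitely many pairs $(x,f(x))$ with $x\in\bar U(x^*,1)$.

**Lemma 4.1** *Every sample satisfies*

$$\|Pv-(u-x^*)\|\le b,\qquad \|Pv-v\|\le a\|v\|,\qquad \|Pv\|\le2,\qquad \|v\|\le M_0. \tag{4.2}$$

*If $\|v\|\le\beta/4$, then $u$ satisfies (4.1).*

**Proof.** The first inequality holds for the pairs $(x,f(x))$ by (1.10), and convex combinations preserve it. The second is $\|P-I\|\le a$. These two imply the third and the fourth. If $\|v\|\le\beta/4$, then $\|u-x^*\|\le b+2\|v\|\le(1+b)/2$. ∎

It therefore suffices to make an average of residuals small, provided that no evaluation leaves the unknown ball $\bar U(x^*,1)$.

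**Theorem 4.2** *Let $\mathcal X=C(K)$, and suppose that (1.8), (1.10) and (1.11) hold. Then a stage can be carried out with $(\kappa+1)^J$ evaluations of $B^{-1}F$, all in $\bar U(x^*,r)$. Here $\kappa$ and $J$ are given by (2.1) and Lemma 2.1, and depend only on $a$ and $b$.*

**Proof.** We construct procedures $\mathcal S_0,\mathcal S_1,\dots$ Given $y\in\bar U(x^*,1)$, the procedure $\mathcal S_j$ makes $(\kappa+1)^j$ evaluations in that ball. It returns a sample $(u,v)$ such that

$$\|v\|\le M_j \tag{4.3}$$

and, for every $\tau\in K$,

$$\begin{aligned}(y-x^*)(\tau)\ge b&\ \Longrightarrow\ (Pv)(\tau)\ge0,\\ (y-x^*)(\tau)\le-b&\ \Longrightarrow\ (Pv)(\tau)\le0.\end{aligned} \tag{4.4}$$

Note that (4.4) refers to the input $y$, and not to $u$. By Lemmas 2.1 and 4.1, the call $\mathcal S_J(x_0)$ completes the stage.

Let $\mathcal S_0(y)=(y,f(y))$. Then (4.3) and (4.4) follow from (4.2).

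Suppose that $\mathcal S_j$ has been constructed, and write $M=M_j$. Let $\chi:\mathbb R\to[-1,1]$ be the odd continuous function that equals $0$ on $[0,(1-\alpha/2)M]$, equals $1$ on $[(1-\alpha/4)M,\infty)$, and is affine in between. Starting from $y_0=y$, compute

$$\begin{aligned}(u_k,v_k)&=\mathcal S_j(y_k)&&(0\le k\le\kappa),\\ c_k&=\Big(\min_{i\le k}\chi(v_i)\Big)_+-\Big(-\max_{i\le k}\chi(v_i)\Big)_+,\quad y_{k+1}=y_k-\beta c_k&&(0\le k<\kappa).\end{aligned} \tag{4.5}$$

The operations defining $c_k$ are pointwise, so $c_k\in C(K)$. With $w=\alpha M/6\le1/3$, set

$$\mathcal S_{j+1}(y)=(u,v)=(1-w)(u_0,v_0)+\frac w\kappa\sum_{k=1}^\kappa(u_k,v_k). \tag{4.6}$$

Whenever $y_k$ lies in the ball, (4.2) and (4.3) give the sign rule

$$\chi(v_k(\tau))>0\ \Longrightarrow\ (Pv_k)(\tau)>(1-\alpha/2)M-aM=\alpha M/2. \tag{4.7}$$

The construction is symmetric in the two signs, so we treat only one of them in each step below.

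*Step 1: every $y_k$ lies in the ball.* Suppose that $y_k$ does and that $c_k(\tau)>0$. Then $(Pv_k)(\tau)>0$ by (4.7), and hence $(y_k-x^*)(\tau)>-b$ by (4.4). Since $b+\beta=1$, we obtain $-1<(y_{k+1}-x^*)(\tau)\le1$. Thus all calls in (4.5) are legitimate, and $(u,v)$ is a sample.

*Step 2: $\|v\|\le M_{j+1}$.* Fix $\tau$, and suppose that $v_k(\tau)\ge(1-\alpha/4)M$ for all $k=0,\dots,\kappa$. Then every $c_k(\tau)$ equals $1$, so
$$(y_\kappa-x^*)(\tau)\le1-\kappa\beta\le-b .$$
By (4.4), $(Pv_\kappa)(\tau)\le0$, which contradicts (4.7).

So $v_k(\tau)<(1-\alpha/4)M$ for at least one $k$. Its weight in (4.6) is at least $w/\kappa$, and all the other values are at most $M$. Hence
$$v(\tau)\le M-\frac w\kappa\cdot\frac{\alpha M}4=M_{j+1}.$$

*Step 3: (4.4) is preserved.* Let $(y-x^*)(\tau)\ge b$. If $\chi(v_0(\tau))\le0$, then $c_k(\tau)\le0$ for all $k$, so $y_k(\tau)\ge y(\tau)$. The induction hypothesis gives $(Pv_k)(\tau)\ge0$ for all $k$, and thus $(Pv)(\tau)\ge0$. If $\chi(v_0(\tau))>0$, then (4.7) and $\|Pv_k\|\le2$ give
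$$(Pv)(\tau)\ge(1-w)\frac{\alpha M}2-2w\ge\frac{\alpha M}3-2w=0 .$$

Finally, $\mathcal S_{j+1}$ calls $\mathcal S_j$ exactly $\kappa+1$ times. This completes the induction. ∎

In finite dimensions the exponential dependence on $1/\alpha$ can be avoided.

**Theorem 4.3** *Let $\mathcal X=\mathbb R^d$ with the maximum norm, and suppose that (1.8), (1.10) and (1.11) hold. Then a stage can be carried out with at most $11dm/\beta$ evaluations of $B^{-1}F$, all in $\bar U(x^*,r)$, where $m$ is given by (2.3). If $m$ is instead taken to be the first entry of that minimum, rounded up, the same holds and the number of other operations, including exponentials, is polynomial in $d$, $1/\alpha$ and $1/\beta$.*

**Proof.** For each $p\in\mathcal E$ we keep a level $c_p$, initially $\langle p,x_0\rangle$, and a list $\mathcal L_p$ of residuals. We also keep a list $\mathcal L$ of accepted residuals. All lists start empty. With the rule $\pi$ of Lemma 2.2, one round is as follows.

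1. Put $q=\pi(\mathcal L)$ and $\mu_p=\pi(\mathcal L_p)$, and compute the numbers $\lambda_p$ of Lemma 2.3. From each pair $\pm e_i$ *select* one vector, in such a way that $\lambda_p=0$ for the other.
2. Let $x$ be the point with $\langle p,x\rangle=c_p$ for all selected $p$. Evaluate $f(x)$.
3. If $\langle p-a\mu_p,f(x)\rangle\le0$ for all selected $p$, append $f(x)$ to $\mathcal L$. Otherwise append it to $\mathcal L_p$ for each selected $p$ that violates this inequality.
4. Whenever a list $\mathcal L_p$ has $m$ entries, decrease $c_p$ by $\beta/2$ and empty that list.

We stop when $\mathcal L$ has $m$ entries. The output is the average of the corresponding points, with the weights of Lemma 2.2.

*The evaluations stay in the ball.* It suffices to show that $\delta_p=c_p-\langle p,x^*\rangle$ remains in $[-1,1]$ for every $p$. This holds initially, and $\delta_p$ never increases. Suppose that it has held up to a moment when $\mathcal L_p=(v_1,\dots,v_m)$ becomes full.

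Each entry satisfies $\langle p,v_k\rangle>a\langle\pi(v_1,\dots,v_{k-1}),v_k\rangle$, and each was computed at a point with $\langle p,x\rangle=c_p$. Averaging with the weights of Lemma 2.2 gives a sample $(u,v)$ with
$$\langle p,u\rangle=c_p,\qquad \langle p,v\rangle\ge a\|v\|-\beta/8 .$$
By (4.2),
$$\delta_p+b\ \ge\ \langle p,Pv\rangle\ \ge\ \langle p,v\rangle-a\|v\|\ \ge\ -\beta/8 .$$
After the decrease, therefore, $\delta_p\ge-b-5\beta/8>-1$.

*The number of rounds.* Each level is decreased at most $4/\beta$ times. So each of the $2d$ lists $\mathcal L_p$ receives at most $(4/\beta+1)m\le5m/\beta$ entries in total. Every round adds an entry to some list. Hence there are at most $m+10dm/\beta\le11dm/\beta$ rounds.

*The output.* In an accepted round, (2.5) and $\|f(x)\|\le M_0$ give
$$\langle q,f(x)\rangle\le\sum_p\lambda_p\langle p-a\mu_p,f(x)\rangle+\beta/8\le\beta/8 .$$
By Lemma 2.2, the weighted average of $\mathcal L$ has norm at most $\beta/4$. Lemma 4.1 now gives (4.1).

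The last assertion follows from Lemma 2.3 and the explicit rule in Case 1 of Lemma 2.2. ∎

We return to differentiable operators.

**Theorem 4.4** *Let $\mathcal X=C(K)$, and suppose that (1.6) and (1.8) hold.*

*(a) Let $\alpha=1-l_0r>0$. Using the single derivative $F'(x_0)$ and at most $4^{1+\lceil576/\alpha^2\rceil}$ values of $F$, one can compute a point $\hat x_0$ with $\|\hat x_0-x^*\|\le r/3$. If $\mathcal X=\mathbb R^d$, this can also be done with at most*

$$88\,d\,\Big\lceil\min\Big\{\frac{2048\ln(2d)}{\alpha^2},\ 3d\ln\frac{64}\alpha\Big\}\Big\rceil$$

*values. The two-step Newton method (1.3), started at $\hat x_0$, is well defined, and its iterates satisfy*

$$\|\hat x_n-x^*\|\le\frac4{9l_0}\Big(\frac34\Big)^{4^n}.$$

*(b) Let $l_0r<2$, and suppose that an operator $B$ and a number $a<1$ are known with $\|F'(x^*)^{-1}B-I\|\le a$. Then repeated stages with $b=l_0r/2$ converge to $x^*$. The error after $n$ stages is at most $((1+b)/2)^nr$, and no derivative is evaluated.*

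*In both cases all evaluations take place in $\bar U(x^*,r)$.*

**Proof.** Take $A=F'(x^*)$. By (2.6), the second inequality in (1.10) holds for every $b\ge l_0r/2$. The operator $B$ is invertible by the Banach lemma. Theorems 4.2 and 4.3 now give (b).

For (a), take $B=F'(x_0)$, $a=l_0r$ and $b=1/2$. Then $\kappa=3$ and $J=\lceil576/\alpha^2\rceil$. Four stages reduce the radius to $(3/4)^4r<r/3$, at the stated cost.

The quantity $\frac94l_0\|x-x^*\|$ is at most $3/4$ at $\hat x_0$. By (2.7), each Newton step decreases it to at most its square. ∎

**Remark 4.5** (a) Suppose that the right side of (1.6) is replaced by $\omega(\|x-x^*\|)$, with $\omega$ nondecreasing. Then (1.10) holds with $B=F'(x_0)$ and $a=b=\omega(r)$. So repeated stages converge whenever $\omega(r)<1$, that is, on every ball where the Banach lemma guarantees that $F'$ is invertible. For the majorant $\omega(t)=(1-\gamma t)^{-2}-1$ of Smale's theory, the condition is $\gamma r<1-1/\sqrt2$.

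(b) The constants have not been optimized, and exact arithmetic is assumed. Theorem 4.2 shows that the cost can be independent of the dimension, but it is not a practical algorithm. We do not know the best dependence on $\alpha$.

## 5 Optimality of the radius

No convergence ball can have radius larger than $1/l_0$, even when $l=l_0$. Indeed, $F(x)=(x^2-1)/2$ satisfies (1.5) and (1.6) with $l=l_0=1$ at both solutions $x^*=\pm1$. The point $x_0=0$ is at distance one from each, and no sequence converges to both.

That example leaves open whether some solution can still be found cheaply. The next theorem excludes this under (1.6). An *evaluation* may now return $F(x)$ together with all derivatives of $F$ at $x$. The algorithm may choose its points adaptively and at random, and may do any amount of other work.

**Theorem 5.1** *Let $l_0r>1$, $d\ge1$ and $x_0=0$. There is a family of $2^d$ maps $F_\sigma\in C^\infty(\mathbb R^d,\mathbb R^d)$ with the following properties in the maximum norm.*

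*(a) Each $F_\sigma$ has exactly one zero $x_\sigma^*$, and it satisfies (1.6) and (1.8) with $\mathcal D=\mathbb R^d$.*

*(b) For every algorithm that makes at most $T$ evaluations, there is a $\sigma$ for which its output $x$ satisfies $\|x-x_\sigma^*\|<\|x_0-x^*_\sigma\|$ with probability at most $(T+1)2^{-d}$.*

*Such families also exist, for every $d$, in every infinite-dimensional space $C(K)$.*

**Proof.** Choose $\varepsilon\in(0,1/10]$ with $(1+\varepsilon)^3\le l_0r$. After a dilation of the variable, it suffices to obtain the center-Lipschitz constant $(1+\varepsilon)^2$ with $\|x^*_\sigma\|=1+\varepsilon$.

*Step 1: a piecewise quadratic map.* For $z\in\mathbb R^d$ put
$$y_i=(|z_i|-\varepsilon)_+,\qquad t=\min_iy_i,\qquad z^*=(1+\varepsilon)(1,\dots,1),\qquad \rho=\|z-z^*\|.$$
Let $Q=\{z:z_i>\varepsilon\text{ for all }i\}$, and define

$$H_i^0(z)=\frac{(y_i-t)^2}4-\frac12,\qquad H_i(z)=\begin{cases}\dfrac{y_i^2+2y_it-t^2}4-\dfrac12,&z\in Q,\\[2mm] H_i^0(z),&z\notin Q.\end{cases} \tag{5.1}$$

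On the boundary of $Q$ we have $t=0$, so the two formulas agree and $H$ is locally Lipschitz. Put $W(z)=z-z^*-H(z)$. We claim that

$$\|W'(z)\|=\max_i\|\nabla W_i(z)\|_1\le\rho\quad\text{almost everywhere}. \tag{5.2}$$

We use that $\|\nabla t\|_1\le1$ almost everywhere.

On $Q$, the numbers $\xi=y_i-1$ and $\zeta=t-1$ are coordinates of $z-z^*$, and $W_i=(\zeta^2-2\xi\zeta-\xi^2)/4$. Hence
$$\|\nabla W_i\|_1\le\tfrac12\big(|\xi+\zeta|+|\xi-\zeta|\big)=\max\{|\xi|,|\zeta|\}\le\rho .$$

Outside $Q$, some coordinate satisfies $z_k\le\varepsilon$, and every such coordinate gives $\rho\ge1+y_k\ge1$. With $h=(y_i-t)/2\ge0$ we have $\nabla W_i=e_i-h\nabla y_i+h\nabla t$. If $z_i<\varepsilon$, then
$$\|\nabla W_i\|_1\le1+2h\le1+y_i\le\rho .$$
If $z_i>\varepsilon$, then $\nabla y_i=e_i$ and $y_i-1=z_i-z_i^*$, so
$$\|\nabla W_i\|_1\le|1-h|+h\le\max\{1,y_i-1\}\le\rho .$$
This proves (5.2). Since $W(z^*)=0$, it also gives $\|W(z)\|\le\rho^2/2$.

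*Step 2: smoothing.* Let $\psi(\rho)=\min\{1,(1+\varepsilon\ln(2\rho))_+\}$. This function vanishes for $\rho\le\rho_0:=\frac12e^{-1/\varepsilon}$, equals one for $\rho\ge1/2$, and satisfies $\rho|\psi'|\le\varepsilon$. Put
$$\tilde H(z)=z-z^*-\psi(\rho)W(z).$$
Then $\tilde H=H$ for $\rho\ge1/2$, and $\|\tilde H'-I\|\le(1+\varepsilon)\rho$ almost everywhere.

Let $\eta=\varepsilon\rho_0/2$. Choose a smooth probability density $\phi$ that is even in each coordinate and supported in $\bar U(0,\eta)$. Set $G=\tilde H*\phi$ and $G^0=H^0*\phi$.

For $\rho\le\rho_0/2$ we have $G(z)=z-z^*$. For $\rho\ge\rho_0/2$ we have $\|G'(z)-I\|\le(1+\varepsilon)(\rho+\eta)$ and $\eta\le\varepsilon\rho$. Thus

$$G(z^*)=0,\qquad \|G'(z)-I\|\le(1+\varepsilon)^2\|z-z^*\|\quad\text{for all }z. \tag{5.3}$$

The map $G^0$ is even in each coordinate. Since $\eta<\varepsilon/2$,

$$G=G^0\quad\text{on the open set }\{z:\min_kz_k<\varepsilon/2\}. \tag{5.4}$$

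*Step 3: $z^*$ is the only zero of $G$.* Given $z$, let $i$ minimize $|z_i|$. On $\bar U(z,\eta)$ we have $0\le y_i-t\le2\eta$, so $G_i^0(z)\le\eta^2-1/2<0$. Hence the set in (5.4) contains no zero.

Now let $\min_kz_k\ge\varepsilon/2$. If $0<\rho\le3/2$, then (5.3) gives
$$\|G(z)\|\ge\rho\big(1-(1+\varepsilon)^2\rho/2\big)>0 .$$
If $\rho>3/2$, then $y_i>5/2$ for some $i$. Throughout $\bar U(z,\eta)$ we then have $y_i>2$ and $\tilde H=H$. All coordinates are positive on this ball, so each of its points either lies in $Q$ or has $t=0$. In both cases $H_i\ge y_i^2/4-1/2>0$. Therefore $G_i(z)>0$.

*Step 4: hiding the solution.* For $\sigma\in\{\pm1\}^d$ let $D_\sigma=\operatorname{diag}(\sigma)$ and $F_\sigma(x)=G(D_\sigma x)$. The only zero is $x^*_\sigma=(1+\varepsilon)\sigma$, and $F_\sigma'(x^*_\sigma)=D_\sigma$. Since $D_\sigma$ is an isometry, (5.3) proves (a).

Let $O_\sigma$ be the open orthant containing $\sigma$. If $x\notin O_\sigma$, then $F_\sigma=G^0$ near $x$, by (5.4) and evenness. Moreover, $\|x-x^*_\sigma\|\ge1+\varepsilon=\|x_0-x_\sigma^*\|$.

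Fix the random choices of the algorithm, and answer its evaluations according to $G^0$. Its evaluation points and its output meet at most $T+1$ of the disjoint orthants $O_\sigma$. For every other $\sigma$, the run on $F_\sigma$ is identical and the output is no closer to $x^*_\sigma$ than $x_0$ is. Averaging over $\sigma$ and over the random choices proves (b).

*Step 5: infinite $K$.* Choose distinct points $\tau_1,\dots,\tau_d\in K$, and functions $\varphi_i\in C(K)$ with disjoint supports such that $0\le\varphi_i\le\varphi_i(\tau_i)=1$. Put $Ez=\sum_iz_i\varphi_i$ and $Rx=(x(\tau_i))_i$. Then $E$ is an isometry, $\|R\|=1$ and $RE=I$. The map
$$\hat F_\sigma(x)=EF_\sigma(Rx)+x-ERx$$
has the unique zero $Ex_\sigma^*$. For this map, the operator on the left of (1.6) is $ED_\sigma(F'_\sigma(Rx)-D_\sigma)R$, so (a) holds. An evaluation of $\hat F_\sigma$ can be simulated by one of $F_\sigma$, and $\|x-Ex^*_\sigma\|\ge\|Rx-x^*_\sigma\|$. Thus (b) holds as well. ∎

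**Remark 5.2** Success with probability $1/2$ therefore takes at least $2^{d-1}-1$ evaluations for every $r>1/l_0$. By Theorem 4.4, $O(d^3)$ evaluations suffice for $r=(1-2^{-d})/l_0$. The maps $F_\sigma$ satisfy (1.5) on bounded sets, but we do not control $l/l_0$. The exponential bound is asserted only for the class defined by (1.6).

## 6 Numerical Examples

**Example 1: The classical methods fail inside the optimal ball.** On $\mathbb R^2$ with the maximum norm, let
$$g(\xi,\zeta)=\tfrac14(\xi^2+2\xi\zeta-\zeta^2),\qquad F(\xi,\zeta)=(\xi-g,\ \zeta-g),\qquad x^*=0 .$$
The map $\nabla g$ is linear and $\|\nabla g(x)\|_1=\|x\|$, so $l=l_0=1$. The Newton step from $(\xi,\zeta)$ leads to $(w,w)$, where $w=-g(\xi,\zeta)/(1-\xi)$.

Take $x_0=(\delta,-\delta)$ with $\delta=2(\sqrt2-1)=0.828\ldots$ Then $w=2$, and $(2,2)$ is another zero of $F$. The line through $x_0$ and $(2,2)$ has direction $h=(\sqrt2-1,1)$ and misses $x^*$. Since $g(h)=0$, the map $F$ is affine on this line. For $x,y$ on the line with $F'(x)$ invertible,
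$$F'(x)^{-1}F(y)=y-(2,2),\qquad F''(x)(h,h)=0 .$$
Methods (1.2)–(1.4), Chebyshev's method and all their damped versions therefore stay on the line. None of them converges to $x^*$.

Method (1.9) with $r=5/6$ does converge to $x^*$, by Theorem 3.1. Its first step changes only the second coordinate and gives $x_1=(\delta,-\delta+\sqrt2/3)$. The Newton point of $x_1$ is already about $(0.048,0.048)$.

**Example 2: A system in $\mathbb R^3$.** Example 5 of [12] is $F(x,y,z)=(e^x-1,\ y^2+y,\ z)$ on the unit ball, with $x^*=0$, $l_0=2$ and $l=e$. The radii (1.7) are $0.297\ldots$ and $0.113\ldots$ Theorems 3.1 and 4.4(a) apply for every $r<1/2$. At distance $1/2$ the derivative is singular, at the point $(0,-1/2,0)$.

**Example 3: A Hammerstein equation.** Example 6 of [12] is
$$F(h)(s)=h(s)-5\int_0^1s\,\theta\,h(\theta)^3\,d\theta$$
on the unit ball of $C[0,1]$, with $x^*=0$, $l_0=7.5$ and $l=15$. The radii (1.7) are $1/15$ and $1/45$. Theorem 4.4(a) applies for every $r<2/15$. Given any operator $B$ and a bound $\|B-I\|\le a<1$, Theorem 4.4(b) applies for every $r<4/15$.

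## References

[1] I. K. Argyros, S. George, Unified convergence analysis of frozen Newton-like methods under generalized conditions, J. Comput. Appl. Math. 347 (2019), 95–107.

[2] G. M. Baudet, Asynchronous iterative methods for multiprocessors, J. ACM 25 (1978), 226–244.

[3] D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956), 1–8.

[4] A. Blum, Y. Mansour, From external to internal regret, J. Mach. Learn. Res. 8 (2007), 1307–1324.

[5] N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

[6] D. Chazan, W. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969), 199–222.

[7] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, From external to swap regret 2.0: an efficient reduction for large action spaces, Proc. 56th ACM STOC, 2024.

[8] O. P. Ferreira, Local convergence of Newton's method under majorant condition, arXiv:1002.4534.

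[9] D. Gale, H. Nikaido, The Jacobian matrix and global univalence of mappings, Math. Ann. 159 (1965), 81–93.

[10] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960), 1257–1261.

[11] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989), 379–416.

[12] Á. A. Magreñán Ruiz, I. K. Argyros, Two-step Newton methods, J. Complexity 30 (2014), 533–553.

[13] A. Nemirovski, S. Onn, U. G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010), 52–78.

[14] B. Peng, A. Rubinstein, Fast swap regret minimization and applications to approximate correlated equilibria, Proc. 56th ACM STOC, 2024.

[15] W. C. Rheinboldt, An adaptive continuation process for solving systems of nonlinear equations, Banach Center Publ. 3 (1978), 129–142.

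[16] J. Rohn, Systems of linear interval equations, Linear Algebra Appl. 126 (1989), 39–78.

[17] A. Saxena, J. P. Jaiswal, On the local convergence of two-step Newton type method in Banach spaces under generalized Lipschitz conditions, arXiv:2101.01361.

[18] J. F. Traub, H. Woźniakowski, Convergence and complexity of Newton iteration for operator equations, J. ACM 26 (1979), 250–258.

[19] J. F. Traub, H. Woźniakowski, Optimal radius of convergence of interpolatory iterations for operator equations, Aequationes Math. 21 (1980), 159–172.

[20] X. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, IMA J. Numer. Anal. 20 (2000), 123–134.
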